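# Fuzzy logic and probability for events of continuous t-norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Hájek, Godo and Esteva gave a theory in Rational Pavelka's Logic whose models are exactly the finitely additive probabilities on crisp formulas. We extend this theorem, and the resulting completeness theorem, to the many-valued events of any continuous t-norm, provided that events may contain suitable truth constants. For the Łukasiewicz, Gödel and product t-norms, 0 and 1 suffice. For their finite ordinal sums with rational endpoints, the endpoints suffice. In general we use all rationals. For such a finite sum, finitely many axiom schemes over the event logic are enough if and only if there is no product component. The same condition decides whether provability degrees over finite theories are always attained. We also refute a published integral representation theorem for product events and prove a corrected one.

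## 1 Introduction

In [Hájek, Godo and Esteva, 1995] the probability of a crisp formula $\varphi$ is treated as the truth degree of a new atom $f_\varphi$. Their Theorem 3.4 shows that four axiom schemes have exactly the finitely additive probabilities as models. Their Corollaries 3.6 and 3.7 deduce that graded provability computes the best probability bounds. Here we ask what becomes of these results when $\varphi$ is itself fuzzy.

### What is the probability of a fuzzy event?

Following [Zadeh, 1968], we take it to be the expected truth value. Expectations are characterized by de Finetti's betting criterion, that is, by *all* linear inequalities valid for truth values [Paris, 2001; Kühr and Mundici, 2007]. The problem is to derive all these inequalities from a few explicit laws.

### Earlier axiomatizations

For Łukasiewicz events the laws are those of the states of [Mundici, 1995]. The corresponding logic goes back to [Flaminio and Godo, 2007], and its completeness for real probabilities was proved in [Flaminio, 2021]. Gödel events were treated in [Aguzzoli, Gerla and Marra, 2008], and product events in [Flaminio, Godo and Ugolini, 2018]. We know of no such axiomatization for other continuous t-norms.

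### Are lattice laws enough for product events?

Flaminio, Godo and Ugolini consider monotone maps $s$ on a finitely generated free product algebra such that $s(0)=0$, $s(1)=1$,
$$s(\varphi\wedge\psi)+s(\varphi\vee\psi)=s(\varphi)+s(\psi),$$
and $s(\varphi)=0$ implies $s((\varphi\to0)\to0)=0$. Their main theorem says that every such map is an integral with respect to a Borel probability measure.

This is false. Let $v$ give every variable the value $1/2$, and put
$$s(\varphi)=\min\big(v(\varphi),\,2v(\varphi)^2\big).$$
All the conditions hold, because $s$ is $v$ followed by an increasing bijection of $[0,1]$. But $s(p)=1/2$ and $s(p\,\&\,p)=1/8$, whereas every integral satisfies $s(p\,\&\,p)\ge s(p)^2$. The step that fails is the monotonicity claim in their Proposition 4.1 (arXiv numbering). Their corrigendum addresses a different point.

### Can all continuous t-norms be treated together?

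They can, given enough truth constants in the events. We cut $[0,1]$ into intervals and impose on each the laws suited to it. On product intervals these are Hausdorff's moment inequalities. Two further schemes link the intervals. The main work is to show that these two schemes force all the pieces to come from one probability.

Section 2 fixes the logical setting. Section 3 presents the theory and proves completeness. Section 4 treats finite axiomatizability, exact proofs and countable additivity. Section 5 lists what remains open.

## 2 Rational Pavelka's Logic and t-norm events

**2.1 The outer logic.** $RPL$ is Łukasiewicz logic with rational truth constants and graded proofs. A graded formula $(\Phi,r)$, with $r$ rational, asserts that $\Phi$ has value at least $r$. For a theory $T$ put
$$|\Phi|_T=\sup\{r\mid T\vdash(\Phi,r)\},\qquad \|\Phi\|_T=\inf\{e(\Phi)\mid e\text{ a model of }T\}.$$

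By McNaughton's theorem, $\min(1,\max(0,1+\sum k_ix_i-d))$ is the truth function of a formula whenever $k_i,d$ are integers. So every rational linear inequality between atoms is expressed by a formula that has value 1 exactly when the inequality holds. We write such formulas as inequalities. An equation stands for two inequalities.

**2.2 Completeness theorem for $RPL$** [Pavelka, 1979; Hájek, 1998, Section 3.3]. *Always $|\Phi|_T=\|\Phi\|_T$. If $T$ is finite, this number is rational and $T\vdash(\Phi,|\Phi|_T)$.*

**2.3 Events.** Fix a continuous t-norm $*$ with residuum $\Rightarrow$, and a set $A\subseteq\mathbb Q\cap[0,1]$ containing 0 and 1. *Events* are built with $\&$ and $\to$ from the constants $r\in A$ and a finite or countable set of at least two variables. The connectives $\wedge,\vee$ (minimum and maximum) are defined as usual. In particular $\varphi\wedge\psi$ is $\varphi\,\&\,(\varphi\to\psi)$. Powers and products of events refer to $\&$, and the empty product is 1.

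A *world* is an evaluation of events in $([0,1],*,\Rightarrow)$ that gives each constant its own value. The set of worlds is $W$. A *tautology* has value 1 in every world.

We use the following standard properties of an idempotent $e$:

- if $x\le e\le y$, then $x*y=x$;
- if $y<e\le x$, then $(x\Rightarrow y)=y$;
- if $y<x\le e$, then $(x\Rightarrow y)<e$.

Consequently, for idempotents $a<b$, the complement of $(a,b)$ is closed under $*$ and $\Rightarrow$.

**2.4 Intervals.** An *interval* is a set $I=[a,b]$ with $a<b$ in $A$. Put $|I|=b-a$. For any numerical map $s$ on events, put
$$s_I(\varphi)=\frac{s((\varphi\vee a)\wedge b)-a}{b-a}.$$

Call $I$ *basic* if $A\cap(a,b)=\emptyset$ and
$$(a+|I|x)*(a+|I|y)=a+|I|(x\circ y)\qquad(x,y\in[0,1]),$$
where $x\circ y$ is $\max(0,x+y-1)$, $\min(x,y)$ or $xy$. We then say that $I$ has *type* Ł, G or Π, respectively. The endpoints of a basic interval are idempotent, and every world $v$ satisfies
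$$v_I(\varphi\,\&\,\psi)=v_I(\varphi)\circ v_I(\psi).$$
In type Ł it also satisfies $v_I(\varphi\to a)=1-v_I(\varphi)$.

A *partition* is a finite subdivision of $[0,1]$ into consecutive intervals. The set $A$ is *adequate* for $*$ if, for each $\varepsilon>0$, some partition consists of basic intervals and intervals shorter than $\varepsilon$. There are three main examples.

- $\{0,1\}$ is adequate for the Łukasiewicz, Gödel and product t-norms.
- The set of endpoints is adequate for a finite ordinal sum of affine copies of these three, with rational endpoints. We call such a pair $(*,A)$ a *finite sum*.
- $\mathbb Q\cap[0,1]$ is adequate for every continuous t-norm.

**2.5 Expectations.** An *expectation* is a map $s(\varphi)=\int v(\varphi)\,d\mu(v)$, where $\mu$ is a finitely additive probability on the subsets of $W$. Expectations form a convex set that contains $W$ and is compact under pointwise convergence. By separation, $s$ is an expectation if and only if it satisfies every rational linear inequality satisfied by all worlds.

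## 3 A fuzzy logic of probability for t-norm events

**3.1 Syntax of $FP(*,A)$.** There is one $RPL$-atom $f_\varphi$ for each event $\varphi$. We identify an evaluation $e$ of these atoms with the map $s(\varphi)=e(f_\varphi)$. The symbol $f^I_\varphi$ abbreviates $(f_{(\varphi\vee a)\wedge b}-a)/(b-a)$, so its value is $s_I(\varphi)$.

Below, $I=[a,b]$ and $J=[c,1]$ are intervals. All axioms have degree 1.

(E1) $f_\varphi\le f_\psi$, if $\varphi\to\psi$ is a tautology.

(E2) $f_{\varphi\wedge\psi}+f_{\varphi\vee\psi}=f_\varphi+f_\psi$.

(E3) $f_r=r$, for $r\in A$.

(EŁ) $f^I_\varphi=f^I_{\varphi\&\psi}+f^I_{\varphi\wedge(\psi\to a)}$, for $I$ of type Ł.

(EΠ) $\sum_{S\subseteq\{1,\dots,n\}}(-1)^{|S|}f^I_{\varphi\&\prod_{j\in S}\psi_j}\ge0$, for $I$ of type Π and $n\ge1$.

(L1) $f^I_\varphi\le f^J_{a\to\varphi}$.

(L2) $f^J_{r\to\varphi}\le f^I_\varphi$, for $r\in A$ with $r*c\ge b$.

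Let $F_I$ be the lattice of the functions $v\mapsto v_I(\varphi)$ on $W$. A *valuation* on $F_I$ is a monotone map $t$ with $t(0)=0$, $t(1)=1$ that is modular: $t(g\wedge h)+t(g\vee h)=t(g)+t(h)$. We regard maps on $F_I$ also as maps on events.

**3.2 Lemma.** *If $s$ is a model of $FP(*,A)$, each $s_I$ is a valuation on $F_I$. For every partition $\mathcal P$ we have $s=\sum_{I\in\mathcal P}|I|\,s_I$.*

*Proof.* The first claim follows from (E1)–(E3), since truncation to $I$ preserves minima and maxima. Applying (E2) to $\varphi\wedge b$ and $a$ gives $s(\varphi\wedge b)-s(\varphi\wedge a)=|I|\,s_I(\varphi)$. Sum over $\mathcal P$. □

The next lemma is a form of the classical description of valuations on finite distributive lattices [Birkhoff, 1967]. We write $[\,\cdot\,]$ for the indicator of a condition.

**3.3 Lemma.** *On any finite set of events, a valuation $t$ on $F_I$ agrees with a finite convex combination of maps $\varphi\mapsto[v_I(\varphi)\ge\theta]$, where $v\in W$ and $0<\theta\le1$.*

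*Proof.* The given events generate a finite sublattice $L$ with 0 and 1. For a join-irreducible $g\in L$ with lower cover $g_*$, put $m_g=t(g)-t(g_*)\ge0$. Modularity gives $t(h)=\sum_{g\le h}m_g$ by induction on $h\in L$. In particular $\sum m_g=1$.

Let $g'=\bigvee\{h\in L\mid g\not\le h\}$. By distributivity $g\not\le g'$, so $g(v)>g'(v)$ for some world $v$. With $\theta=g(v)$, an element $h\in L$ satisfies $g\le h$ exactly when $h(v)\ge\theta$. □

Let $I$ be basic. A *character* of $I$ is a map $\rho:F_I\to[0,1]$ preserving $0,1,\wedge,\vee,\circ$. In type Ł we also require it to preserve $1-x$, and in type G to be two-valued. The characters form a compact metrizable space $X_I$. In all three types, $\rho(\varphi^n)$ tends to $[\rho(\varphi)=1]$ as $n\to\infty$.

**3.4 Lemma.** *If $s$ is a model and $I$ is basic, then $s_I(\varphi)=\int\rho(\varphi)\,d\nu_I(\rho)$ for some Borel probability $\nu_I$ on $X_I$.*

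*Proof.* Since $X_I$ is compact, it suffices to place $s_I$ in its closed convex hull.

*Type G.* This is Lemma 3.3.

*Type Ł.* Here $F_I$ is an MV-algebra, with $g\oplus h=\min(1,g+h)$. Applying (EŁ) to the pairs $(g,h)$ and $(g\oplus h,1-h)$ gives
$$s_I(g)+s_I(h)=s_I(g\oplus h)+s_I(g\circ h).\tag{1}$$
Thus $s_I$ is a state. By [Mundici, 1995], every state of an MV-algebra lies in the closed convex hull of its homomorphisms into $[0,1]$.

*Type Π.* We use the classical extreme-point argument for completely monotone functions; see [Berg, Christensen and Ressel, 1984] for this theory. The valuations satisfying (EΠ) form a compact convex set. By the Krein–Milman theorem it suffices to show that each extreme point $t$ is a character.

Fix $h\in F_I$, and put $t'(g)=t(gh)$ and $t''=t-t'$. Both maps are nonnegative and modular, vanish at 0, and satisfy the inequalities (EΠ). Both are monotone by the case $n=1$, because $g\le g'$ implies $g=g'k$ for some $k\in F_I$, by the definition of $\wedge$. Extremality therefore gives $t'=t(h)\,t$, so $t$ is multiplicative.

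The numbers $t(g\wedge h),t(g\vee h)$ now have the same sum and the same product as $t(g),t(h)$. Hence they are their minimum and maximum. □

We next combine characters of different intervals into one world. Fix a partition $\mathcal P$ and a finite set $\Gamma$ of events that is closed under subformulas and contains the endpoints of $\mathcal P$. Let $\Gamma^+$ consist of $\Gamma$ and all $\varphi\to a$ with $\varphi\in\Gamma$ and $a$ such an endpoint. For a world or a character $\rho$, put
$$K(\rho)=\{(\varphi,\psi)\in\Gamma^+\times\Gamma^+\mid\rho(\varphi\to\psi)=1\}.$$

**3.5 Lemma.** *Let $u$ be a world. For each basic $I\in\mathcal P$ let $\rho^I\in X_I$ satisfy $K(u)\subseteq K(\rho^I)$. Then for every $\delta>0$ there is a world $w$ such that, on $\Gamma$, $|w_I-\rho^I|\le\delta$ for basic $I\in\mathcal P$ and $w_I=u_I$ for the other $I\in\mathcal P$.*

*Proof.* We may assume $\delta<1$.

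(1) Fix a basic $I=[a,b]$ and write $\rho=\rho^I$. If $\varphi,\psi\in\Gamma^+$ and $u(\varphi)\le u(\psi)$, then
$$\rho(\varphi)=\rho(\varphi)\circ\rho(\varphi\to\psi)=\rho(\varphi\wedge\psi)\le\rho(\psi).$$
In particular $\rho(\varphi)=0$ if $u(\varphi)\le a$, and $\rho(\varphi)=1$ if $u(\varphi)\ge b$. Therefore, on $\Gamma^+$,
$$u_I(\varphi)\le u_I(\psi)\quad\text{implies}\quad\rho(\varphi)\le\rho(\psi).\tag{2}$$

Let $\Gamma_I=\{\varphi\in\Gamma\mid u(\varphi)\in I\}$. We construct $x:\Gamma_I\to[0,1]$, within $\delta$ of $\rho$, such that for $\varphi,\psi\in\Gamma_I$:

(i) $x_a=0$, $x_b=1$, and $x_\varphi\le x_\psi$ iff $u(\varphi)\le u(\psi)$;

(ii) $x_{\varphi\&\psi}=x_\varphi\circ x_\psi$, if $\varphi\,\&\,\psi\in\Gamma$;

(iii) $x_{\varphi\to\psi}=(x_\varphi\Rightarrow_\circ x_\psi)$, if $\varphi\to\psi\in\Gamma$ and $u(\varphi)>u(\psi)$.

Here $\Rightarrow_\circ$ is the residuum of $\circ$. The compound events in (ii) and (iii) belong to $\Gamma_I$.

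*Types G and Ł.* Take $x=(1-\delta)\rho+\delta u_I$. Then (i) follows from (2). In type G, (i) implies (ii) and (iii).

In type Ł, apply (2) in both directions to $\varphi\to a$ and $\psi$. This shows that $\rho(\varphi)+\rho(\psi)-1$ is nonnegative whenever $u_I(\varphi)+u_I(\psi)-1$ is, and nonpositive whenever the latter is. Since $\max(0,\cdot)$ is linear on each half-line, (ii) follows.

In the situation of (iii), $u_I(\varphi)+u_I(\varphi\to\psi)-1=u_I(\psi)\ge0$. By the same observation,
$$\rho(\varphi)+\rho(\varphi\to\psi)-1=\rho(\varphi\wedge\psi)=\rho(\psi).$$
Thus $x$ satisfies the same linear equation, which is (iii).

*Type Π.* The argument is related to the description of toric cubes by binomial inequalities [Engström, Hersh and Sturmfels, 2013]. Let $D=\{\varphi\in\Gamma_I\mid u(\varphi)>a\}$. Consider the following system for $y\in\mathbb R^D$, with $\varphi,\psi$ ranging over $D$:

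- $y_b=0$;
- $y_\varphi\ge y_\psi$, if $u(\varphi)\le u(\psi)$;
- $y_{\varphi\&\psi}=y_\varphi+y_\psi$, if $\varphi\,\&\,\psi\in\Gamma$;
- $y_\psi=y_\varphi+y_{\varphi\to\psi}$, if $\varphi\to\psi\in\Gamma$ and $u(\varphi)>u(\psi)$.

One solution is $y^0=-\log u_I$.

For $m\in\mathbb N^D$ let $M_m$ be the event $\prod_{\varphi\in D}\varphi^{m_\varphi}$. Split each equation into two inequalities. Every constraint then reads $m\cdot y\ge m'\cdot y$, with $\rho(M_m\to M_{m'})=1$. Indeed, that implication is a tautology, or is equivalent to $b$, or is equivalent to an implication given by a pair in $K(u)$.

Let $k$ be a nonnegative integer combination of the vectors $m-m'$, with positive and negative parts $k^+,k^-$. We claim that
$$\rho(M_{k^+})\le\rho(M_{k^-}).\tag{3}$$
Let $\Theta$ be the product of the corresponding implications $M_m\to M_{m'}$, with multiplicities, and of all events $(\varphi\to a)\to a$ with $\varphi\in D$. Since $u(\varphi\to a)=a$ on $D$, we have $\rho(\Theta)=1$.

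Take any world $v$. If $v_I$ vanishes somewhere on $D$, then $v_I(\Theta)=0$. Otherwise, multiply the inequalities $v_I(M_m\to M_{m'})\,v_I(M_m)\le v_I(M_{m'})$ and cancel the common positive factors. In both cases $v_I(\Theta\,\&\,M_{k^+})\le v_I(M_{k^-})$. This is an inequality in $F_I$, and applying $\rho$ gives (3).

Let $P=\{\varphi\in D\mid\rho(\varphi)>0\}$. For every $N$, the system has a solution with $y=-\log\rho$ on $P$ and $y\ge N$ off $P$. Suppose not. Farkas' lemma then gives a nonnegative combination $k$ of the vectors $m-m'$, with $k\le0$ off $P$ and
$$-\sum_{\varphi\in P}k_\varphi\log\rho(\varphi)+N\sum_{\varphi\notin P}k_\varphi<0.$$
The multipliers range over a rational cone and this inequality is strict, so they can be chosen to be integers. Now $\rho(M_{k^+})>0$, so (3) forces $k=0$ off $P$. Taking logarithms in (3) contradicts the displayed inequality.

Put $x=\exp(-y-\eta y^0)$ on $D$ and $x=0$ on $\Gamma_I\setminus D$, where $\eta>0$. The system gives (i)–(iii), the term $\eta y^0$ supplying the strict inequalities. For large $N$ and small $\eta$, $x$ is within $\delta$ of $\rho$.

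(2) Define $z$ on $\Gamma$ as follows. If $u(\varphi)$ lies in a basic $I=[a,b]\in\mathcal P$, put $z(\varphi)=a+|I|x_\varphi$, with the $x$ constructed for $I$. Otherwise put $z(\varphi)=u(\varphi)$.

Let $O$ be the union of the open intervals $(a,b)$ with $[a,b]\in\mathcal P$ basic. By (i), $z$ is well defined and orders $\Gamma$ as $u$ does. It changes only values in $O$, each within its own open interval. In particular it fixes the constants.

We check that $z$ respects each compound $\varphi\,\&\,\psi$ or $\varphi\to\psi$ in $\Gamma$.

- If $u(\varphi),u(\psi)$ lie in one basic interval of $\mathcal P$, use (i)–(iii).
- If neither lies in $O$, the value of the compound does not lie in $O$ either. Then $z=u$ on all three events.
- Otherwise an idempotent endpoint strictly separates the two values, under both $u$ and $z$. The conjunction then takes the smaller value, and the implication is 1 or its consequent, according to the order.

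Let $w$ be a world agreeing with $z$ on the variables of $\Gamma$. By induction $w=z$ on $\Gamma$, so $w$ is as required. □

**3.6 Theorem.** *Let $*$ be a continuous t-norm and let $A$ be adequate for it. A map $s$ from events to $[0,1]$ is a model of $FP(*,A)$ if and only if it is an expectation.*

*Proof.*

(1) *Soundness.* The axioms are linear, so it suffices to check them in a world $v$. Axioms (E1)–(E3) are clear. Axiom (EŁ) is the identity $x=\max(0,x+y-1)+\min(x,1-y)$. The sum in (EΠ) equals $v_I(\varphi)\prod_j(1-v_I(\psi_j))$. For (L1), $v_I(\varphi)>0$ implies $v(a\to\varphi)=1$. For (L2), $v(r\to\varphi)>c$ implies $v(\varphi)\ge r*c\ge b$.

(2) *Setting up the converse.* Let $s$ be a model. Let $\Lambda(x)=\sum_{\varphi\in\Gamma}\alpha_\varphi x(\varphi)$ be a linear form with $\Lambda(v)\ge d$ for all worlds $v$. By 2.5 we must show $\Lambda(s)\ge d$. Put $C=\sum|\alpha_\varphi|$.

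Fix $\varepsilon>0$ and a partition $\mathcal P$ whose non-basic intervals are shorter than $\varepsilon$. Enlarge $\Gamma$, using zero coefficients, so that Lemma 3.5 applies. For small enough $\varepsilon$, either the last interval of $\mathcal P$ is basic or 1 is a limit point of $A$. Choose $J=[c,1]$ accordingly.

*Case 1.* If the last interval of $\mathcal P$ is basic, let $J$ be that interval.

*Case 2.* Otherwise take $J$ inside the last interval, with $c$ so close to 1 that $\max_x(x-x*c)$ is smaller than $\varepsilon$ and than every $|I|$, $I\in\mathcal P$. This is possible by uniform continuity of $*$.

(3) *A lower bound on each basic interval.* Let $I\in\mathcal P$ be basic. For $K\subseteq\Gamma^+\times\Gamma^+$ put
$$\gamma^I(K)=\min\{\Lambda(\rho)\mid\rho\in X_I,\ K\subseteq K(\rho)\},$$
with value $C$ if there is no such $\rho$. This function is nondecreasing in $K$. Let $\gamma_0<\dots<\gamma_m$ be its values, and define the events
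$$\chi_j=\bigvee_{K:\ \gamma^I(K)\ge\gamma_j}\ \bigwedge_{(\varphi,\psi)\in K}(\varphi\to\psi)\qquad(1\le j\le m).$$
For a world or a character $\rho$, we have $\rho(\chi_j)=1$ iff $\gamma^I(K(\rho))\ge\gamma_j$. Hence
$$\gamma^I(K(\rho))=\gamma_0+\sum_j(\gamma_j-\gamma_{j-1})\,[\rho(\chi_j)=1].\tag{4}$$
Every character satisfies $\Lambda(\rho)\ge\gamma^I(K(\rho))$. By Lemma 3.4 and dominated convergence, for all large $n$,
$$\Lambda(s_I)\ge\gamma_0+\sum_j(\gamma_j-\gamma_{j-1})\,s_I(\chi_j^n)-\varepsilon.\tag{5}$$
Fix one $n\ge1$ that works for every basic $I\in\mathcal P$.

(4) *A common probability.* Put $t(\varphi)=s_J(\varphi^n)$ in Case 1 and $t=s_J$ in Case 2. Powers preserve minima and maxima, so $t$ is a valuation on $F_J$, and $t\le s_J$. It has two further properties.

First, $t(a\to\varphi)=s_J(a\to\varphi)$ for $a\in A$ with $a\le c$. In Case 1 this holds because $c$ is idempotent, so that $v_J(a\to\varphi)\in\{0,1\}$ for every world $v$.

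Second, $t(\chi)\le s_I(\chi^n)$ for every event $\chi$ and basic $I=[a,b]\in\mathcal P$. For $I=J$ this is the definition. Otherwise $b\le c$ and $b$ is idempotent, so $v(\chi)>c$ implies $v(b\to\chi^n)=1$. By monotonicity and (L2),
$$t(\chi)\le s_J(\chi)\le s_J(b\to\chi^n)\le s_I(\chi^n).$$

Apply Lemma 3.3 to $t$ and the following events: all $\chi_j$, for all basic $I\in\mathcal P$, and all $r\to\varphi$ with $r$ an endpoint of $\mathcal P$ and $\varphi\in\Gamma$. Forgetting the thresholds, we get a finitely supported probability $\mu$ on worlds $u$ such that, for each of these events $\chi$,
$$\mu\{u(\chi)=1\}\le t(\chi)\le\mu\{u(\chi)>c\}.\tag{6}$$
The second property and (4)–(6) give, for basic $I\in\mathcal P$,
$$\Lambda(s_I)\ge\int\gamma^I(K(u))\,d\mu-\varepsilon.\tag{7}$$

(5) *The non-basic intervals.* For non-basic $I=[a,b]\in\mathcal P$ and $\varphi\in\Gamma$ we claim
$$\mu\{u(\varphi)\ge b+\varepsilon\}\le s_I(\varphi)\le\mu\{u(\varphi)\ge a-\varepsilon\}.\tag{8}$$
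By (L1), the first property and (6), $s_I(\varphi)\le t(a\to\varphi)\le\mu\{u(\varphi)\ge a*c\}$. Since $a*c\ge a-\varepsilon$, the upper bound follows.

The lower bound is trivial if $b=1$, so let $b<1$. If $b$ is idempotent, put $r=b$. Otherwise the next interval of $\mathcal P$ is non-basic, and we let $r$ be its right endpoint. In both situations $r\le b+\varepsilon$, and $r*c\ge b$ by the choice of $c$. By (6) and (L2), $\mu\{u(\varphi)\ge r\}\le t(r\to\varphi)\le s_I(\varphi)$. This proves (8).

The number $\int u_I(\varphi)\,d\mu$ also lies between the bounds in (8). For a given $u$, the non-basic intervals with $a-\varepsilon\le u(\varphi)<b+\varepsilon$ have total length at most $4\varepsilon$. Therefore
$$\sum_{I\text{ non-basic}}|I|\,\Big|s_I(\varphi)-\int u_I(\varphi)\,d\mu\Big|\le4\varepsilon.\tag{9}$$

(6) *Conclusion.* By Lemma 3.2, (7) and (9),
$$\Lambda(s)\ge\int\Big(\sum_{I\text{ basic}}|I|\,\gamma^I(K(u))+\sum_{I\text{ non-basic}}|I|\,\Lambda(u_I)\Big)d\mu-(1+4C)\varepsilon.$$
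Fix $u$. Each basic $I$ has a character $\rho$ with $K(u)\subseteq K(\rho)$, namely $u_I$ in types Ł and Π, and $[u_I>0]$ in type G. So we can choose characters $\rho^I$ attaining the minima $\gamma^I(K(u))$.

By Lemma 3.5, the integrand is a limit of numbers $\sum_I|I|\Lambda(w_I)=\Lambda(w)$ with $w\in W$. It is therefore at least $d$. Letting $\varepsilon\to0$ gives $\Lambda(s)\ge d$. □

**3.7 Corollary (probabilistic completeness).** *Let $A$ be adequate for $*$, and let $T$ be any theory containing $FP(*,A)$. For every formula $\Phi$, the degree $|\Phi|_T$ is the infimum of the values of $\Phi$ under the expectations that are models of $T$. In particular, with $s$ ranging over those expectations,*
$$|f_\varphi|_T=\inf_s s(\varphi),\qquad 1-|\neg f_\varphi|_T=\sup_s s(\varphi).$$

*Proof.* Combine 2.2 and 3.6. □

**3.8 Remarks.** The crisp case is recovered by taking the Łukasiewicz t-norm and adding $f_{p\vee(p\to0)}=1$ for each variable $p$. These axioms concentrate the measure arbitrarily near Boolean values. By continuity of the connectives, the models are then the probabilities on crisp formulas.

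The event logic enters (E1) through its tautologies, as it does in scheme (FP2') of [Hájek, Godo and Esteva, 1995]. For finite sums this side condition is decidable by Tarski's theorem, since the operations are semialgebraic.

Finite additivity cannot in general be replaced by countable additivity. For product or Gödel events, $f_p=f_{p\to0}=0$ holds in a limit of worlds, but under no countably additive measure.

**3.9 Example.** The linking axioms cannot be dropped. Take two intervals $I=[0,\frac12]$ and $J=[\frac12,1]$ of type Ł, and worlds with $v(p)=0$ and $w(p)=1$. The map $s=\frac12(v_I+w_J)$ has $s_I=v_I$ and $s_J=w_J$, and satisfies (E1)–(E3) and (EŁ). Yet $s(p\wedge\frac12)=0$ and $s(p)=\frac12$, while every expectation satisfies $s(p)\le2s(p\wedge\frac12)$.

## 4 Refinements and limits

### (a) Finite axiomatizations and exact proofs

Axiom (EΠ) is an infinite family of schemes, and Corollary 3.7 gives only a supremum of provable degrees. For finite sums, both features can be avoided exactly when there is no product component.

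**4.1 Theorem.** *Let $(*,A)$ be a finite sum with no interval of type Π. Then $FP(*,A)$ has finitely many schemes over the event logic. If $T$ extends it by finitely many graded formulas, then every $|\Phi|_T$ is rational and $T\vdash(\Phi,|\Phi|_T)$.*

*Proof.* The first claim is read off 3.1.

The operations are piecewise linear with rational data. So, on a finite set of events, the closure of the set of restrictions of worlds is a finite union of rational polytopes. The restrictions of expectations form a rational polytope. The same holds for the maps $v_I$ and their closed convex hull.

(1) We show that each rational inequality $\Lambda\ge d$ valid in all worlds follows from finitely many instances of the axioms. Otherwise an ultraproduct gives a map $s$, with values in the unit interval of an ordered field extending $\mathbb R$, that satisfies all the axioms and $\Lambda(s)<d$.

Lemmas 3.2 and 3.3 hold for such maps, with weights in that field. Run the proof of 3.6 with the partition into basic intervals. It yields the contradiction $\Lambda(s)\ge d$, provided inequality (5) holds with $\varepsilon=0$ for all large $n$. We verify this directly.

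In type G, $s_I(\chi_j^n)=s_I(\chi_j)$. By Lemma 3.3, $s_I$ is a finite mixture of two-valued characters on the events concerned. So (4) gives the inequality.

In type Ł, consider the closure of the set of pairs $(\Lambda(v_I),v_I(\chi_j))$. It is a finite union of polytopes. Its points come from characters, since $X_I$ is compact. So the first coordinate is at least $\gamma_j$ wherever the second is 1. By inspecting the vertices we find $B$ such that, for all $v$ and $j$,
$$\Lambda(v_I)\ge\gamma_j-B\,(1-v_I(\chi_j)).$$
Let $n(\gamma_j-\gamma_{j-1})\ge B$ for all $j$, and recall that $v_I(\chi^n)=\max(0,1-n(1-v_I(\chi)))$. If $i$ is the largest index with $v_I(\chi_i^n)>0$, then
$$\gamma_0+\sum_j(\gamma_j-\gamma_{j-1})\,v_I(\chi_j^n)\le\gamma_i-n(\gamma_i-\gamma_{i-1})(1-v_I(\chi_i))\le\Lambda(v_I).$$
If there is no such index, the left side is $\gamma_0\le\Lambda(v_I)$.

It remains to see that $s_I$ satisfies every linear inequality valid for all $v_I$. By polyhedrality and Farkas' lemma, it suffices to treat rational inequalities. These can be written as $\sum g_i\le\sum h_i$ with $g_i,h_i\in F_I$. Repeatedly replace a pair $(g,h)$ by $(g\oplus h,g\circ h)$, as in addition with carry. By equation (1) this gives
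$$\sum_is_I(g_i)=\sum_{k\ge0}s_I\Big(\min\big(1,\max(0,\textstyle\sum_ig_i-k)\big)\Big),$$
and likewise for the $h_i$. Monotonicity of $s_I$ finishes the argument.

(2) Let $\Delta$ be the set of events whose atoms occur in $\Phi$ or in the added formulas. Finitely many rational inequalities define the polytope of expectations on $\Delta$. Let $T_0$ consist of the added formulas and finitely many axioms implying these inequalities. Each model of $T_0$ agrees on $\Delta$ with an expectation, and that expectation is a model of $T$. Thus $\|\Phi\|_{T_0}=\|\Phi\|_T$, and 2.2 applies to $T_0$. □

A *system* is $RPL$ together with further graded axioms and finitary rules. It is *sound* if every expectation satisfies its axioms, and satisfies the conclusion of a rule whenever it satisfies the premises. It has *width* at most $N$ if each instance of an added axiom or rule mentions at most $N$ atoms. Finitely many schemes whose metavariables range over events have bounded width, whatever their side conditions.

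**4.2 Theorem.** *Suppose $(*,A)$ has an interval $I=[a,b]$ of type Π.*

1. *In every sound system of bounded width, some formula with value 1 under all expectations has provability degree less than 1.*
2. *There are finitely many premises and a formula $\Phi$ such that $\Phi$ has value 1 under every expectation satisfying the premises, but no sound set of axioms added to $RPL$ allows a proof of $(\Phi,1)$ from them.*

*Proof.*

(1) Let the width be at most $N\ge1$, and put $M=N+1$. For $-M\le j\le M$ let $x_j=2^{j-M-1}$, and let the world $v^j$ give every variable the value $a+|I|x_j$. By induction on events, $v^j(\varphi)$ is either a constant outside $(a,b)$ or equals $a+|I|x_j^k$ for some fixed $k\ge1$.

Let $g$ be an affine function of $N$ atoms. Then $j\mapsto g(v^j)$ is a linear combination of at most $M$ geometric sequences. It therefore satisfies a nontrivial recurrence
$$\sum_{i=0}^M\beta_i\,g(v^{j+i})=0\qquad(-M\le j\le0).$$
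Choose $i$ with $|\beta_i|$ maximal and take $j=-i$. This gives $|g(v^0)|\le\sum_{j\ne0}|g(v^j)|$. Now put
$$s=\frac1{2M-1}\Big(\sum_{j\ne0}v^j-v^0\Big).$$
Then $g(s)\ge0$ whenever $g$ is nonnegative on all the $v^j$. By separation, $s$ agrees on any $N$ events with a convex combination of worlds. So $s$ takes values in $[0,1]$ and satisfies every axiom and rule of the system.

Write $Q(x)=\prod_{j\ne0}(x-x_j)^2=\sum_kq_kx^k$. The inequality $\sum_kq_kf^I_{p^k}\ge0$ holds under every expectation. Under $s$ its left side is $-Q(x_0)/(2M-1)<0$. The formula expressing it thus has value less than 1 under $s$, and this value bounds its provability degree.

(2) Take the premises $f^I_p=\frac12$ and $f^I_{p^2}=\frac14$, and let $\Phi$ be $f^I_q\le2f^I_{p\&q}$. The premises give $\int(v_I(p)-\frac12)^2d\mu=0$. By the Cauchy–Schwarz inequality, $\int(v_I(p)-\frac12)\,v_I(q)\,d\mu=0$, so $\Phi$ has value 1.

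A proof of $(\Phi,1)$ would use finitely many axioms. Consider the assignments to the atoms involved that satisfy these axioms, $f^I_p=\frac12$ and $f^I_{p^2}\ge\frac14$. They form a finite union of polytopes, on which $\Phi$ holds wherever $f^I_{p^2}=\frac14$. By inspecting the vertices we find $B$ such that, on this set,
$$f^I_q-2f^I_{p\&q}\le B\,(f^I_{p^2}-\tfrac14).$$
Now average two worlds in which $(v_I(p),v_I(q))$ is $(\frac12+\delta,0)$ and $(\frac12-\delta,1)$. This expectation belongs to the set and gives $\delta\le B\delta^2$, which fails for small $\delta>0$. □

### (b) Countably additive probabilities of product events

Let $*$ be the product and $A=\{0,1\}$. Write ${\sim}\varphi$ for $\varphi\to0$, and identify $W$ with the cube of assignments to the variables. The following theorem replaces the one refuted in the introduction.

**4.3 Theorem.** *A map $s$ from events to $[0,1]$ is the expectation of a countably additive Borel probability on $W$ if and only if it satisfies (E1)–(E3), (EΠ) and, for each variable $p$,*
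$$\lim_{n\to\infty}\sum_{k=0}^n(-1)^k\binom nk s(p^k)=s({\sim}p).$$
*The measure is unique.*

*Proof.* Necessity follows from soundness and from $(1-x)^n\to[x=0]$. Uniqueness follows from the Stone–Weierstrass theorem, since monomials are events.

For sufficiency, note that the linking axioms are trivial here, so Lemma 3.4 represents $s$ by a measure $\nu$ on characters. The limit equals $\nu\{\rho(p)=0\}$. Negated events are idempotent, so characters give them the value 0 or 1. Also $\rho({\sim}p)=1$ implies $\rho(p)=0$. Hence almost every $\rho$ has the following property for all variables $\varphi$:
$$\rho(\varphi)=0\quad\text{implies}\quad\rho({\sim}\varphi)=1.\tag{10}$$

We show by induction that such a $\rho$ satisfies (10) for all events and respects implication. Constants are clear. For conjunctions, use ${\sim}\varphi\vee{\sim}\psi\le{\sim}(\varphi\,\&\,\psi)$.

Consider $\varphi\to\psi$. If $\rho(\varphi)=0$, then $\rho(\varphi\to\psi)\ge\rho({\sim}\varphi)=1$. If $\rho(\varphi)>0$, the equation $\rho(\varphi)\rho(\varphi\to\psi)=\min(\rho(\varphi),\rho(\psi))$ gives the correct value. If that value is 0, then $\rho({\sim}{\sim}\varphi)=\rho({\sim}\psi)=1$. Property (10) then follows from ${\sim}{\sim}\varphi\,\&\,{\sim}\psi\le{\sim}(\varphi\to\psi)$.

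So almost every character is a world. The image of $\nu$ under restriction to the variables is the required measure. □

## 5 Conclusions and open problems

With an adequate set of constants, the representation and completeness theorems of Hájek, Godo and Esteva hold for the events of every continuous t-norm. Among finite sums, a product component is the exact obstruction both to finite axiomatization and to attainment of provability degrees. Two questions remain open.

- For ordinal sums, Corollary 3.7 applies to constant-free events, but proofs may pass through events containing the endpoints. Do finite sums without product components have a finite axiomatization that avoids these constants?
- Which constant-free laws describe expectations for t-norms that are isomorphic to the product but not equal to it? Expectation is not invariant under such isomorphisms, and our theorem covers these t-norms only with a dense set of constants.

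## References

- S. Aguzzoli, B. Gerla, V. Marra (2008). De Finetti's no-Dutch-book criterion for Gödel logic. *Studia Logica* 90.
- C. Berg, J. P. R. Christensen, P. Ressel (1984). *Harmonic Analysis on Semigroups*. Springer.
- G. Birkhoff (1967). *Lattice Theory*, 3rd ed. AMS.
- A. Engström, P. Hersh, B. Sturmfels (2013). Toric cubes. *Rend. Circ. Mat. Palermo* 62.
- T. Flaminio (2021). On standard completeness and finite model property for a probabilistic logic on Łukasiewicz events. *Int. J. Approx. Reasoning* 131.
- T. Flaminio, L. Godo (2007). A logic for reasoning about the probability of fuzzy events. *Fuzzy Sets and Systems* 158.
- T. Flaminio, L. Godo, S. Ugolini (2018). Towards a probability theory for product logic: states, integral representation and reasoning. *Int. J. Approx. Reasoning* 93; arXiv:1803.03208. Corrigendum, ibid. 103.
- P. Hájek (1998). *Metamathematics of Fuzzy Logic*. Kluwer.
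- P. Hájek, L. Godo, F. Esteva (1995). Fuzzy logic and probability. *Proc. UAI 1995*.
- J. Kühr, D. Mundici (2007). De Finetti theorem and Borel states in [0,1]-valued algebraic logic. *Int. J. Approx. Reasoning* 46.
- D. Mundici (1995). Averaging the truth-value in Łukasiewicz logic. *Studia Logica* 55.
- J. Paris (2001). A note on the Dutch book method. *Proc. ISIPTA 2001*.
- J. Pavelka (1979). On fuzzy logic I–III. *Z. Math. Logik Grundlagen Math.* 25.
- L. A. Zadeh (1968). Probability measures of fuzzy events. *J. Math. Anal. Appl.* 23.
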